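\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}
\renewcommand{\theassumptions}{\Alph{assumptions}}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\vt{\vartheta}
\def\PR{\Pi_n^{\mathrm R}}
\def\PT{\Pi_n^{\mathrm T}}

\title{Limits on the power of node collapse tests for\\
two-parameter hierarchical Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node of a hierarchical Archimedean copula (HAC) is redundant when its parameter equals that of its parent. In fixed dimension, the likelihood ratio test of this hypothesis has been studied against gaps of order $n^{-1/2}$, and its power has been seen to grow with the number of variables. We determine how far this gain can go for two-parameter HACs. Let $r$ be the smaller of the numbers of variables inside and outside the node, and let $r$ grow faster than $\ln n$ and at most polynomially in $n$. For Clayton and Gumbel generators, the smallest detectable gap is of order $n^{-1}\sqrt{(\ln n)/r}$, and we find the exact limit of the best possible power. For Frank generators, the best power of rank tests has an exact limit at gaps of order $n^{-1}$. This limit does not depend on $r$, and known margins do not improve it while $r=o(n)$. For Joe generators with root parameter $\vt$, no rank test detects gaps of order $o(n^{-\vt})$ in any dimension, and we find the optimal order except at one growth exponent of $r$. A single randomized rank test attains these limits, and the optimal order among rank tests in the Joe case. It holds its level in finite samples under every completely monotone generator.
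\end{abstract}

\section{Introduction}

Hierarchical Archimedean copulas (HACs) describe dependence by means of a tree (Joe, 1997; McNeil, 2008), and fitting one involves deciding which nodes of the tree are needed. Perreault, Tang, Pan and Reid (2025) treat this decision as a test of equality between the parameters of a node and of its parent. For a fixed tree and under regularity conditions, they derive the limit of the likelihood ratio statistic under the null and under alternatives at distance $n^{-1/2}$. Their power curves for small two-parameter trees (their \S3.2) show two effects. Power grows with the number of variables, and at a common Kendall's $\tau$ the families are ordered Joe, Gumbel, Clayton, Frank, from the easiest to the hardest.

We ask how far the first effect can be carried by any test, and whether the second persists. Our main result, Theorem~\ref{thm:main}, answers both questions for trees of the same form with large groups. The detectable gap is then of order at most $n^{-1}$. It keeps shrinking with the dimension for Clayton and Gumbel generators, whereas for rank tests it meets a floor for Frank and Joe generators. When the smaller group has size $n^{\rho+o(1)}$ with $0<\rho<1$, the order of the first three families is reversed.

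Other procedures for removing nodes are given by Segers and Uyttendaele (2014) and Okhrin and Ristig (2024). The tests for structured Kendall matrices of Perreault, Ne\v{s}lehov\'a and Duchesne (2023) allow the dimension to grow, and HAC likelihoods can now be computed in high dimension (Yang and Li, 2026). For Archimedean copulas with known margins, Hofert, M\"achler and McNeil (2012) observed by simulation a mean squared error proportional to $1/(nd)$ in dimension $d$. We know of no earlier bound on the power of all tests of node collapse in growing dimension. Our results show that a node can be detected at gaps much smaller than the estimation scale $(nd)^{-1/2}$.

The reason is that a nearly redundant node leaves most observations almost unchanged and changes a few of them visibly. This links the problem to the detection of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004), from which we borrow the threshold $\sqrt{2\ln n}$ and the use of Hellinger bounds (Cai and Wu, 2014). Non-Gaussian limit experiments are known in that setting (Ditzhaus and Janssen, 2018). Rare observations also cause the non-regularity of the Gumbel model at independence (Tawn, 1988, 1990) and of some mixtures at the boundary (Battey, McCullagh and Xiang, 2024).

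\subsection{Hierarchical Archimedean copulas and their frailties}

Let $m\geq2$, $k\geq1$, $d=m+k$, $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,d\}$. For generators $\psi_\theta$ with inverses $\phi_\theta$, and for $\vt_0\leq\vt_1$, we consider
\begin{equation}\label{eq:hac}
C(u)=\psi_{\vt_0}\Big[\phi_{\vt_0}\circ\psi_{\vt_1}\Big\{\sum_{j\in A}\phi_{\vt_1}(u_j)\Big\}+\sum_{j\in B}\phi_{\vt_0}(u_j)\Big].
\end{equation}
Throughout, we write
\[
\vt=\vt_0,\qquad \beta=1/\vt,\qquad a=\vt_0/\vt_1=1-\eps,\qquad r=\min(m,k),\qquad \sigma^2=1/m+1/k,
\]
and we call $\eps$ the \emph{gap}. Each generator in Table~\ref{tab:gen} is the Laplace transform of a positive variable, called a frailty. The Sibuya law with index $b\in(0,1)$ has masses $f_b(j)=(b/j)\prod_{i=1}^{j-1}(1-b/i)$, $j\geq1$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Family & $\psi_\theta(t)$ & Frailty & Range of $\vt$\\
\midrule
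Clayton & $(1+t)^{-1/\theta}$ & gamma, shape $1/\theta$ & $(0,\infty)$\\
Gumbel & $\exp(-t^{1/\theta})$ & positive stable, index $1/\theta$ & $(1,\infty)$\\
Frank & $-\theta^{-1}\ln\{1-(1-e^{-\theta})e^{-t}\}$ & masses $(1-e^{-\theta})^j/(\theta j)$, $j\geq1$ & $(0,\infty)$\\
Joe & $1-(1-e^{-t})^{1/\theta}$ & Sibuya, index $1/\theta$ & $(1,\infty)$\\
\bottomrule
\end{tabular}
\caption{The four families.}\label{tab:gen}
\end{table}

We use the following representation (McNeil, 2008; Hofert, 2011). Let $V_0$ have Laplace transform $\psi_{\vt_0}$, and let $\E(e^{-tV_1}\mid V_0)=\exp\{-V_0\,\phi_{\vt_0}\circ\psi_{\vt_1}(t)\}$, so that $V_1$ has Laplace transform $\psi_{\vt_1}$. Let $E_1,\dots,E_d$ be standard exponential variables, independent of each other and of $(V_0,V_1)$. Then
\begin{equation}\label{eq:rep}
T_j=E_j/V_1,\ \ U_j=\psi_{\vt_1}(T_j)\ \ (j\in A),\qquad
T_j=E_j/V_0,\ \ U_j=\psi_{\vt_0}(T_j)\ \ (j\in B)
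\end{equation}
defines a vector $U$ with law \eqref{eq:hac}. We call $J=\ln(V_1/V_0)$ the \emph{jump}. For Frank and Joe generators, $V_1=V_0+D_1+\dots+D_{V_0}$, where the $D_l$ are independent of $V_0$ and are independent copies of a variable $D$ with
\begin{equation}\label{eq:D}
\P(1+D=j)=f_a(j)\quad\text{(Joe)},\qquad
\P(1+D=j)=\frac{(1-e^{-\vt_1})^j}{1-e^{-\vt_0}}\,f_a(j)\quad\text{(Frank)}.
\end{equation}

\subsection{Objectives and paper organization}

The data are $n$ independent copies of $U$, which form the rows of a matrix $(U_{ij})$. We test $H_\circ:\vt_0=\vt_1$, with the common value unspecified, at a fixed level $\alpha\in(0,1)$. Tests may be randomized. A \emph{rank test} uses only the ranks within columns, so it also applies when the margins are unknown and continuous. The \emph{power envelope} $\Pi_n$ is the supremum of the power at $(\vt_0,\vt_1)$ over all tests of level $\alpha$, and $\PR\leq\Pi_n$ is the supremum over rank tests. The tests in these suprema may be tailored to the family and to $(\vt_0,\vt_1)$. Our objective is to find the limits of the two envelopes.

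We give our assumptions in \S\ref{sec:ass} and our results on the envelopes in \S\ref{sec:env}. The test that attains the bounds is constructed in \S\ref{sec:test}, and \S\ref{sec:disc} discusses what remains open. The longer proofs are in Appendix~\ref{app}.

\section{Assumptions}\label{sec:ass}

\begin{assumptions}\label{ass:A}
The copula is \eqref{eq:hac}, with both generators from one family in Table~\ref{tab:gen}. The root parameter $\vt$ is fixed in the range given there, and the groups $A$ and $B$ are specified in advance. The sizes $m$, $k$ and the gap $\eps\in(0,1)$ may depend on $n$.
\end{assumptions}

These assumptions are in force throughout. Our main result also uses the following.

\begin{assumptions}\label{ass:B}
As $n\to\infty$, we have $r/\ln n\to\infty$ and $\ln r/\ln n\to\rho$ for some $\rho\in[0,\infty)$.
\end{assumptions}

The larger group is unrestricted. One row measures its own jump with an error of order $\sigma$, and the largest of $n$ such errors is about $\sigma\sqrt{2\ln n}$. The first condition makes this quantity tend to zero. We assume nothing about the Fisher information of the copula or about the maximum likelihood estimator.

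\section{Power envelopes}\label{sec:env}

\subsection{A bound that holds in every dimension}

The ranks of the $U_{ij}$ are determined by those of the $T_{ij}$. When the frailties are integers, there is a positive probability that no row jumps, and the ranks then look as if there were no node. The probability $p=\P(V_1\neq V_0)$ is
\begin{equation}\label{eq:p}
p=1+\beta\ln\{1-a(1-e^{-\vt_1})\}\quad\text{(Frank)},\qquad p=\eps^\beta\quad\text{(Joe)}.
\end{equation}
In the Frank case, $p\sim c_{\rm F}\,\eps$ as $\eps\to0$, where $c_{\rm F}=(e^\vt-1-\vt)/\vt$.

\begin{theorem}\label{thm:free}
For all $n$, $m$, $k$ and $\eps$,
\[
\PR\leq1-(1-\alpha)(1-p)^n\quad\text{(Frank)},\qquad \PR\leq\alpha+1-(1-p)^n\quad\text{(Joe)}.
\]
In the Joe case, the power is at most $1-(1-\alpha)(1-p)^n$ for any rank test that has level $\alpha$ under every Archimedean copula with a completely monotone generator.
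\end{theorem}

Thus no number of variables lets a rank test detect a Frank gap of order $o(n^{-1})$ or a Joe gap of order $o(n^{-\vt})$.

\begin{remark}\label{rem:tree}
The Joe bound $\alpha+1-(1-\eps^\beta)^n$ holds for any non-root internal node of any Joe HAC, with $\vt$ the parameter of its parent. In a general tree, frailties pass from parent to child by the rule \eqref{eq:D}, which depends only on the ratio of the two parameters. Multiplying the parameters of the node and of all its descendants by $a$ therefore gives a null model that can be coupled with the original so that all frailties agree unless this node jumps.
\end{remark}

\subsection{Power under local alternatives in large groups}

Let $G(\mu)=1-(1-\alpha)e^{-\mu}$ for $\mu\in[0,\infty]$, and let $\varphi_n$ be the rank test of \S\ref{sec:test}. For Joe generators, define
\[
c_{\rm J}=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty\frac{y^{-\beta}}{\lceil y\rceil}\,dy .
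\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold, that $\eps\to0$, and that the quantity $\mu_n$ defined below tends to $\mu\in[0,\infty]$.
\begin{enumerate}
\item[(i)] For Clayton and Gumbel generators, let $\mu_n=n\eps/(\sigma\sqrt{2\ln n})$. Then $\Pi_n$, $\PR$ and $\E\varphi_n$ all tend to $G(\mu)$.
\item[(ii)] For Frank generators, let $\mu_n=c_{\rm F}\,n\eps$. Then $\PR$ and $\E\varphi_n$ tend to $G(\mu)$.
\item[(iii)] For Joe generators with $\rho<2\vt$, let $\mu_n=c_{\rm J}\,n\eps\,\{(2-\rho\beta)\sigma^2\ln n\}^{-(1-\beta)/2}$. Then
\[
G(\mu)\leq\liminf\E\varphi_n\leq\limsup\PR\leq G(2^{(1-\beta)/2}\mu).
\]
The factor $2^{(1-\beta)/2}$ can be removed if $r/d\to0$.
\item[(iv)] For Joe generators with $\rho>2\vt$, let $\mu_n=n\eps^\beta$. Then $\E\varphi_n\to G(\mu)$ and $\limsup\PR\leq\alpha+1-e^{-\mu}$.
\end{enumerate}
In (ii)--(iv), $\PR$ may be replaced by $\Pi_n$ if $nr\eps^2\to0$. For finite $\mu$, this condition holds in (ii) when $r=o(n)$ and in (iii) when $\rho<\vt$.
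\end{theorem}

The function $G$ has a simple reading. The number of rows whose jump exceeds the noise is asymptotically Poisson with mean $\mu$. If there is such a row, $\varphi_n$ finds it. If there is none, then in case (i) no test does better than its level, even though every row has a nonzero jump.

Part (i) also shows that knowing the margins and the generator is asymptotically of no value for Clayton and Gumbel HACs. Part (ii) exhibits a plateau. Over the range $\ln n\ll r\ll n$, further variables do not change the limiting power for Frank HACs, even with known margins.

\subsection{Known margins and comparison of the families}

Known margins provide a second source of information, since the two groups in \eqref{eq:rep} are transformed by different generators. It acts on the scale suggested by the simulations of Hofert et al.\ (2012).

\begin{proposition}\label{prop:known}
In each of the four families, if $r\geq2$, $n\to\infty$, $\eps\to0$ and $nr\eps^2\to\infty$, then $\Pi_n\to1$.
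\end{proposition}

Call $\eps_n^*$ a \emph{detection boundary} if, for gaps $\eps\to0$, the envelope tends to $\alpha$ when $\eps/\eps_n^*\to0$ and to $1$ when $\eps/\eps_n^*\to\infty$. Theorem~\ref{thm:main} and Proposition~\ref{prop:known} give the boundaries in Table~\ref{tab:rates}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Family & Rank tests, $\eps_n^{\rm R}$ & All tests, known margins\\
\midrule
Clayton, Gumbel & $n^{-1}\{(\ln n)/r\}^{1/2}$ & $\eps_n^{\rm R}$\\
Joe, $\rho<2\vt$ & $n^{-1}\{(\ln n)/r\}^{(1-\beta)/2}$ & $\min\{\eps_n^{\rm R},(nr)^{-1/2}\}$\\
Joe, $\rho>2\vt$ & $n^{-\vt}$ & $(nr)^{-1/2}$\\
Frank & $n^{-1}$ & $\min\{n^{-1},(nr)^{-1/2}\}$\\
\bottomrule
\end{tabular}
\caption{Detection boundaries under Assumptions~\ref{ass:A} and \ref{ass:B}.}\label{tab:rates}
\end{table}

Following Perreault et al.\ (2025), we compare the families on the scale of Kendall's $\tau$.

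\begin{corollary}\label{cor:order}
Fix $\tau\in(0,1)$ and $\mu\in(0,\infty)$, and in each family let $\vt$ correspond to a Kendall correlation of $\tau$. Suppose that Assumptions~\ref{ass:B} hold with $\rho<1$. Let $\delta_n$ be the infimum of the differences between the Kendall correlations of the child and the root at which $\Pi_n\geq G(\mu)$. Then
\begin{align*}
\delta_n^{\rm Clayton}&\sim\mu\,\tau(1-\tau)\,\sigma\sqrt{2\ln n}/n,&
\delta_n^{\rm Gumbel}&\sim\mu\,(1-\tau)\,\sigma\sqrt{2\ln n}/n,\\
\delta_n^{\rm Joe}&\asymp n^{-1}\{(\ln n)/r\}^{(1-\beta)/2},&
\delta_n^{\rm Frank}&\asymp n^{-1}.
\end{align*}
In particular, $\delta_n^{\rm Clayton}<\delta_n^{\rm Gumbel}<\delta_n^{\rm Joe}<\delta_n^{\rm Frank}$ for large $n$.
\end{corollary}

This follows from Theorem~\ref{thm:main}, because a small gap $\eps$ changes Kendall's correlation by $\eps\vt\tau'(\vt)\{1+o(1)\}$. The factor $\vt\tau'(\vt)$ is positive in all four families. It equals $\tau(1-\tau)$ for Clayton and $1-\tau$ for Gumbel generators.

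\subsection{Where the scale $n^{-1/2}$ ends for Frank copulas}

For Frank generators with known margins, we can also locate the passage from $n^{-1/2}$ to $n^{-1}$. It occurs for quite small nodes.

\begin{theorem}\label{thm:small}
Consider Frank generators with $k\geq m$. There is a constant $C$, depending only on $\vt$, such that for all $n$, $m$, $k$ and all $\eps\leq1/2$,
\begin{equation}\label{eq:small}
\Pi_n\leq\alpha+\eps\sqrt n\,(Cm)^{m/2}.
\end{equation}
Suppose further that $m=o(\ln n)$, that $m\ln m/\ln n\to\kappa\in[0,\infty]$, and that $\eps=n^{-b}$ for a fixed $b>0$. Let $b^*=\min\{(1+\kappa)/2,1\}$. Then $\Pi_n\to\alpha$ if $b>b^*$, and $\Pi_n\to1$ if $b<b^*$.
\end{theorem}

For a Frank node of fixed size, the scale $n^{-1/2}$ therefore cannot be improved by adding variables outside the node. When $k\geq m$, the exponent moves from $1/2$ to $1$ as $m$ grows to $\ln n/\ln\ln n$.

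\section{A rank test that does not use the generator}\label{sec:test}

Let $n,k\geq2$, and let $R_{ij}$ be the rank of $U_{ij}$ in column $j$, with rank $1$ for the largest value. We set column $d$ aside to weight the rows, and write $B'=B\setminus\{d\}$ and $k'=k-1$. For a function $g$ with $\sup|g|\leq\min(m,k')$, define
\[
\Lambda_i(g)=\prod_{j\in A}\Big\{1+\frac{g(R_{ij})}{m}\Big\}\prod_{j\in B'}\Big\{1-\frac{g(R_{ij})}{k'}\Big\},
\]
and put $\Lambda_i(g)=0$ for other $g$. This is a form of the two-sample e-variable of Turner, Ly and Gr\"unwald (2021), applied within one row.

Fix an enumeration $\gamma_1,\gamma_2,\dots$ of the continuous, piecewise linear and eventually constant functions on $[0,\infty)$ whose graphs have finitely many vertices, all with rational coordinates. With $b_n=\lceil\log_2n\rceil$, let $\mathcal G_n$ consist of the functions
\[
g(R)=\nu\sigma^{-1}\gamma_l(2^{-q}R),\qquad l,\nu\in\{1,\dots,b_n\},\quad q\in\{0,\dots,b_n\}.
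\]
The test rejects $H_\circ$ with probability $\varphi_n$, where
\[
\mathcal E_n=\frac{1}{|\mathcal G_n|(1+\ln n)}\sum_{g\in\mathcal G_n}\sum_{i=1}^n\frac{\Lambda_i(g)}{R_{id}},
\qquad
\varphi_n=\min\Big\{1,\ \alpha\Big(1-\frac1{b_n}+\frac{\mathcal E_n}{b_n}\Big)\Big\}.
\]
The weights $1/R_{id}$ favour the highest rows, in which Joe jumps occur. The randomization is that of Ramdas and Manole (2023).

\begin{proposition}\label{prop:level}
Under every Archimedean copula with a completely monotone generator, and for all continuous margins, $\E\mathcal E_n\leq1$ and $\E\varphi_n\leq\alpha$.
\end{proposition}

\begin{proof}
Given the $n$ frailties, the columns of ranks are independent and identically distributed. Let $z$ be the conditional mean of $g(R_{ij})$. Given the frailties and column $d$, the mean of $\Lambda_i(g)$ is either zero or $(1+z/m)^m(1-z/k')^{k'}\leq e^ze^{-z}=1$. Finally, $\sum_i1/R_{id}\leq1+\ln n$.
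\end{proof}

The non-randomized test that rejects when $\mathcal E_n\geq1/\alpha$ also has level $\alpha$. The proof of Theorem~\ref{thm:main} shows that its limiting power is at least $1-e^{-\mu}$, so it too attains the rank boundaries in Table~\ref{tab:rates}.

\section{Discussion}\label{sec:disc}

How much additional variables help in a test of node collapse depends on the jumps of the frailty. Clayton and Gumbel frailties make arbitrarily small jumps, and larger groups reveal more of them. Frank jumps are typically of order one, so groups somewhat larger than $\ln n$ already reveal almost all of them. Joe frailties lie in between, because a unit step is small relative to a large frailty.

Perreault et al.\ (2025) found in simulations that a misspecified generator can greatly inflate the size of the likelihood ratio test. Proposition~\ref{prop:level} and Theorem~\ref{thm:main} show that, under Assumptions~\ref{ass:B}, protection against this costs no asymptotic power for Clayton and Gumbel alternatives, nor for Frank alternatives with $r=o(n)$. Table~\ref{tab:rates} also supports their suggestion that thresholds for collapsing nodes should depend on the generator.

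Several questions remain. For Joe generators we have not found the exact envelope in general, and Theorem~\ref{thm:main} excludes $\rho=2\vt$. Where the scale $(nr)^{-1/2}$ prevails we have found only the order. Apart from Remark~\ref{rem:tree}, our results concern trees with two parameters. The bounds apply to any likelihood ratio test of level $\alpha$, but we have not shown that such a test attains them. Finally, the approximations involve $\ln n$ and may be slow. The test $\varphi_n$ is meant to establish attainability, and we have not studied its power in finite samples.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Battey, H., McCullagh, P., and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inf. Theory}, 60:2217--2232.

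Devroye, L. (2009). Random variate generation for exponentially and polynomially tilted stable distributions. \emph{ACM Trans. Model. Comput. Simul.}, 19(4):18.

Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. \emph{Electron. J. Stat.}, 12:4094--4137.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Stat.}, 32:962--994.

Hofert, M. (2011). Efficiently sampling nested Archimedean copulas. \emph{Comput. Stat. Data Anal.}, 55:57--70.

Hofert, M., M\"achler, M., and McNeil, A. J. (2012). Likelihood inference for Archimedean copulas in high dimensions under known margins. \emph{J. Multivar. Anal.}, 110:133--150.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Stat.}, 6:47--69.

Joe, H. (1997). \emph{Multivariate Models and Dependence Concepts}. Chapman \& Hall.

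Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.}, 3:697--707.

McNeil, A. J. (2008). Sampling nested Archimedean copulas. \emph{J. Stat. Comput. Simul.}, 78:567--581.

Okhrin, O. and Ristig, A. (2024). Penalized estimation of hierarchical Archimedean copula. \emph{J. Multivar. Anal.}, 201:105274.

Perreault, S., Ne\v{s}lehov\'a, J. G., and Duchesne, T. (2023). Hypothesis tests for structured rank correlation matrices. \emph{J. Am. Stat. Assoc.}, 118:2889--2900.

Perreault, S., Tang, Y., Pan, R., and Reid, N. (2025). Inference for overparametrized hierarchical Archimedean copulas. \emph{J. Multivar. Anal.}, 210:105483. We refer to the version of November 2024, arXiv:2411.10615.

Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

Segers, J. and Uyttendaele, N. (2014). Nonparametric estimation of the tree structure of a nested Archimedean copula. \emph{Comput. Stat. Data Anal.}, 72:190--204.

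Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. \emph{Biometrika}, 75:397--415.

Tawn, J. A. (1990). Modelling multivariate extreme value distributions. \emph{Biometrika}, 77:245--253.

Turner, R., Ly, A., and Gr\"unwald, P. (2021). Generic e-variables for exact sequential $k$-sample tests that allow for optional stopping. arXiv:2106.02693.

Yang, C. and Li, D. (2026). Archimedean copula inference via Taylor-mode AD. arXiv:2605.23134.

\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app}

The letters $C$ and $c$ denote positive constants that depend only on the family and on $\vt$, and may change from line to line. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use three standard facts: $H$ bounds the total variation distance, $H^2$ is subadditive over products, and $H$ does not decrease when a latent variable is added to the observation.

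If $Q=(1-p')Q'+p'Q''$, then a test of level $\alpha$ under $P^n$ has power under $Q^n$ at most
\begin{equation}\label{eq:mix}
1-(1-\alpha)(1-p')^n+\sqrt n\,H(Q',P).
\end{equation}
Indeed, $Q^n\geq(1-p')^n(Q')^n$, and under $(Q')^n$ the test accepts with probability at least $1-\alpha-\sqrt nH(Q',P)$.

\subsubsection*{Proof of Theorem~\ref{thm:free}}

Let $\lambda=\P(D=0)$. This equals $a$ for Joe and $a(1-e^{-\vt_1})/(1-e^{-\vt})$ for Frank generators. Then $1-p=\E\lambda^{V_0}=\psi_\vt(-\ln\lambda)$, which is \eqref{eq:p}.

Given that no row jumps, the ranks are those of a sample from the Archimedean copula whose frailty has masses proportional to $\lambda^v\P(V_0=v)$. A rank test of level $\alpha$ under this copula therefore accepts with probability at least $(1-p)^n(1-\alpha)$. In the Frank case the masses are proportional to $\{a(1-e^{-\vt_1})\}^v/v$, so this copula is again a Frank copula. This proves the first and last claims. For the remaining one, note that replacing $V_1$ by $V_0$ produces the ranks of a null sample, and changes nothing unless some row jumps. \qed

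\subsubsection*{Auxiliary results for Theorem~\ref{thm:main}}

Call $B$ the larger group if $m\leq k$, and $A$ otherwise. Let $Q$ be the law of $T$ in \eqref{eq:rep}, and let $P$ be its law when both groups use the frailty of the larger group. Let $\PT$ be the largest power under $Q^n$ of a test of level $\alpha$ under $P^n$.

\begin{lemma}\label{lem:red}
For $\eps\leq1/2$, we have $\PR\leq\PT$ and $\Pi_n\leq\PT+C\eps\sqrt{nr}$.
\end{lemma}

\begin{proof}
Apply the generator of the larger group to every coordinate of $T$. Under $P$ this gives a null copula. Under $Q$ it gives a sample with the same ranks as $(U_{ij})$, which proves the first claim. The transformed vector differs from $U$ only in the generator applied to $r$ coordinates, and we now bound the effect of this change.

The density of $\psi_\theta(E/v)$ is $v|\phi_\theta'(u)|\exp\{-v\phi_\theta(u)\}$. With $t=\phi_\theta(u)$, the function $\chi_\theta(t)=\partial_\theta\ln|\phi_\theta'(u)|$ equals
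\[
\frac{1+\ln(1+t)}\theta,\qquad\frac{1+\ln t}\theta,\qquad\frac1\theta-\frac{u}{1-e^{-\theta u}},\qquad\frac{1+e^t\ln(1-e^{-t})}\theta
\]
for Clayton, Gumbel, Frank and Joe generators. For $\theta\in[\vt,2\vt]$, each is at most $C(1+|\ln t|)$ in absolute value. Moreover $\partial_\theta\phi_\theta(u)=\int_0^t\chi_\theta(t')\,dt'$. The score is thus bounded by $C(1+E)(1+|\ln E|+|\ln v|)$, and the Fisher information by $C(1+\ln^2v)$.

The Hellinger distance along a path is at most half the integral of the square root of the information. Given the frailty $v$, the change of generator therefore costs at most $Cr\eps^2(1+\ln^2v)$ in $H^2$. The claim follows since $\E\ln^2V_0$ and $\E\ln^2V_1$ are bounded.
\end{proof}

The next lemma shows that jumps below the noise level carry no information. Let $(W,\xi)$ be a random pair and $w\in[0,1]$, all possibly depending on $n$. Let $\widetilde Q$ be the law of $T$ when the log-frailty is $W+(1-w)\xi$ on $A$ and $W-w\xi$ on $B$. Let $\widetilde P$ be its law when the log-frailty is $W$ on both. Put $\varsigma^{-2}=m(1-w)^2+kw^2$.

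\begin{lemma}\label{lem:inv}
Fix $s\in(1,2]$. Let $N\to\infty$, and suppose that $x=s^{-1}\varsigma\sqrt{2\ln N}\to0$. Put $h(W)=\E\{\min(|\xi|/x,1)\mid W\}$ and $p_x=\P(|\xi|>x)$. If $n\,\E h(W)^s\leq N^{1-s+o(1)}$, then tests of level $\alpha$ under $\widetilde P^n$ have power at most $1-(1-\alpha)(1-p_x)^n+o(1)$ under $\widetilde Q^n$.
\end{lemma}

\begin{proof}
Add $W$ to the observation. Given $W$, let $L_y$ be the likelihood ratio of $\xi=y$ to $\xi=0$. Norms are taken under $\widetilde P$, where the law of $L_y$ does not depend on $W$.

For one exponential variable whose log-rate is shifted by a small $z$, the $s$th moment of the likelihood ratio is
\[
\frac{e^{sz}}{1+s(e^z-1)}=\exp\{s(s-1)z^2/2+O(|z|^3)\}.
\]
Hence $\|L_y\|_s=\exp[\{1+o(1)\}(s-1)y^2/(2\varsigma^2)]$ uniformly in $|y|\leq x$, and the same holds with $2$ in place of $s$. For $|y|\leq\varsigma$ and large $n$, this gives $\|L_y-1\|_s\leq\|L_y-1\|_2\leq2|y|/\varsigma$. For $\varsigma<|y|\leq x$, we have $\|L_y-1\|_s\leq2(|y|/\varsigma)\|L_y\|_s$. Since $x^2/(2\varsigma^2)=s^{-2}\ln N$, it follows that
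\[
\|L_y-1\|_s\leq\Gamma_n|y|/x\quad(|y|\leq x),\qquad\text{with}\quad 1\leq\Gamma_n=N^{(s-1)/s^2+o(1)}.
\]

Let $L=\int_{|y|\leq x}L_y\,\P(\xi\in dy\mid W)$. Then
\[
L-1=\int_{|y|\leq x}(L_y-1)\,\P(\xi\in dy\mid W)-\P(|\xi|>x\mid W),
\]
and Minkowski's inequality, applied given $W$, yields $\|L-1\|_s\leq\Gamma_n\|h(W)\|_s$. Also $p_x\leq\|h(W)\|_s\to0$.

The law $Q'$ of $(W,T)$ given $|\xi|\leq x$ has density $L/(1-p_x)$ with respect to $\widetilde P$. Since $(\sqrt z-1)^2\leq|z-1|^s$ for $z\geq0$,
\[
nH^2(Q',\widetilde P)\leq n(4\Gamma_n)^s\,\E h(W)^s\leq N^{-(s-1)^2/s+o(1)}\to0 .
\]
Now apply \eqref{eq:mix}.
\end{proof}

Write $W_0=\ln V_0$ and $W_1=\ln V_1$.

\begin{lemma}\label{lem:stable}
Let $W^\circ=W_0$ for Gumbel and $W^\circ=W_1$ for Clayton generators. Then $\xi=W_1-W_0/a$ is independent of $W^\circ$, and the following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] $\E|\xi|=O\{\eps\ln(1/\eps)\}$ and $\E\xi^2=O(\eps)$.
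\item[(b)] If $\eps\ln^2\eps\leq x\to0$, then $\P(|\xi|>x)\sim\P(x<\xi\leq1)\sim\eps/x$.
\item[(c)] For $b\in[1/2,2]$ and $z\in\mathbb R$, the laws of $bW^\circ+z$ and $W^\circ$ satisfy $H^2\leq C\{(b-1)^2+z^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the Gumbel case $\phi_{\vt_0}\circ\psi_{\vt_1}(t)=t^a$. Hence $S=e^\xi$ is independent of $V_0$ and has Laplace transform $\exp(-t^a)$. Call its density $f$.

In the Clayton case $\phi_{\vt_0}\circ\psi_{\vt_1}(t)=(1+t)^a-1$, which tilts the conditional law of $V_1$ by $e^{V_0-V_1}$. Thus $(V_0,S)$ has density proportional to $v_0^{\beta-1}\exp(-v_0^{1/a}s)f(s)$. After a change of variables, $(V_1,S)$ has density proportional to $v_1^{a\beta-1}e^{-v_1}s^{-a\beta}f(s)$. This proves independence, and shows that the Clayton law of $\xi$ is its Gumbel law tilted by $e^{-a\beta\xi}$. Factorizations of this kind are classical; see Devroye (2009).

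We first prove (a) and (b) in the Gumbel case. Kanter (1975) showed that, for independent $\Phi$ uniform on $(0,\pi)$ and $E$ standard exponential, $\xi$ has the law of
\begin{equation}\label{eq:kanter}
\ln\frac{\sin a\Phi}{\sin\Phi}+\frac{1-a}{a}\ln\frac{\sin\{(1-a)\Phi\}}{E\sin\Phi}.
\end{equation}
Let $Y=1-\Phi/\pi$. Uniformly in $\Phi$, we have $-\Phi\cot\Phi=1/Y+O(1)$ and $\sin\Phi\asymp\Phi Y$. Therefore
\[
\frac{\sin a\Phi}{\sin\Phi}=\cos\eps\Phi-\sin\eps\Phi\,\cot\Phi=(1+\eps/Y)\{1+O(\eps)\},
\qquad\frac{\sin\eps\Phi}{\sin\Phi}\asymp\eps/Y .
\]
It follows that
\[
\xi=\ln(1+\eps/Y)+\zeta,\qquad|\zeta|\leq C\eps\{\ln(1/\eps)+|\ln E|+|\ln Y|\}.
\]
Integration gives (a). For (b), the first term exceeds $x$ with probability $\eps/(e^x-1)$. For each fixed $\eta>0$, we eventually have $\P(|\zeta|>\eta x)\leq Ce^{-c\eta x/\eps}=o(\eps/x)$. Also $\P(\xi>1)=O(\eps)$ by (a). This proves (b).

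Now consider the tilt. Since $\xi\geq\zeta$, the event $\xi<-1$ contributes $O(e^{-c/\eps})$ to $\E\{(1+\xi^2)e^{-a\beta\xi}\}$. Off this event the weight $e^{-a\beta\xi}$ is bounded, and so its mean tends to one. The weight tends to one uniformly on $|\xi|\leq\sqrt x$, while $\P(|\xi|>\sqrt x)=o(\eps/x)$. Hence (a) and (b) hold in the Clayton case too.

For (c), the logarithm of a gamma variable has finite Fisher information for location and scale, locally uniformly in the shape. This covers the Clayton case. In the Gumbel case, \eqref{eq:kanter} with $\beta$ in place of $a$ gives $W_0=Z-(\vt-1)\ln E$, with $Z$ independent of $E$ and $\E Z^2<\infty$. Given $Z$, the transformation rescales $-(\vt-1)\ln E$ by $b$ and shifts it by $(b-1)Z+z$. The same bound applies, and we average it over $Z$.
\end{proof}

For $\ell>0$, define
\[
\Delta(\ell)=\Big|\frac{V_1}{\ell+V_1}-\frac{V_0}{\ell+V_0}\Big|=\frac{\ell\,|V_1-V_0|}{(\ell+V_0)(\ell+V_1)} .
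\]

\begin{lemma}\label{lem:joe}
For Joe generators, let $x\to0$ and $\eps/x\to0$.
\begin{enumerate}
\item[(a)] $\P(J\geq\ln2)=O(\eps)$.
\item[(b)] $\P(J>x)\sim c_{\rm J}\eps x^{\beta-1}$, and $\lim_{K\to\infty}\liminf\P(1/K\leq xV_0\leq K\mid J>x)=1$.
\item[(c)] Let $V$ be $V_0$ or $V_1$, and let $h=\E\{\min(J/x,1)\mathbf 1(J<\ln2)\mid V\}$. Then $\E h^s\leq C(\eps/x)^sx^\beta$ for $s\in[1,2]$.
\item[(d)] $\E\Delta(1/x)\leq Cx^\beta\eps\ln(1/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\eps\leq\min(x,\beta/8)$, so that $x^{-\eps}\leq2$. The masses $f_b(v)$ decrease in $v$. They satisfy $f_b(v)\sim bv^{-1-b}/\Gamma(1-b)$, uniformly for $b$ in compact subsets of $(0,1)$. For $j\geq1$,
\begin{equation}\label{eq:tail}
\frac\eps j\leq\P(D\geq j)=\frac\eps j\prod_{i=1}^{j-1}\Big(1+\frac\eps i\Big)\leq\frac\eps j(ej)^\eps .
\end{equation}
Thus $\E\min(D,y)$ equals $\eps y$ for $y\leq1$, and is at most $C\eps y^\eps\ln(ey)$ for $y\geq1$. In particular it is at most $C\eps\omega(y)$, where $\omega(y)=\min(y,y^{\beta/4})$. Since $J\leq V_0^{-1}\sum_{l\leq V_0}D_l$,
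\begin{equation}\label{eq:fwd}
\min(J,x)\leq\frac1{V_0}\sum_{l\leq V_0}\min(D_l,xV_0),\qquad\E\{\min(J,x)\mid V_0\}\leq C\eps\omega(xV_0).
\end{equation}
These inequalities also hold with $1$ in place of $x$, which gives (a).

For (b), let $xv\to y$, where $y>0$ is not an integer. Two or more of $D_1,\dots,D_v$ are nonzero with probability $O(v^2\eps^2)$. By \eqref{eq:tail},
\[
\P(J>x\mid V_0=v)=v\,\P(D\geq\lceil y\rceil)+O(v^2\eps^2)\sim\frac\eps x\,\frac{y}{\lceil y\rceil}.
\]
By \eqref{eq:fwd}, the left side is always at most $C(\eps/x)\omega(xv)$, and $\omega(y)y^{-1-\beta}$ is integrable on $(0,\infty)$. Summing against $f_\beta(v)$ and using dominated convergence gives both statements.

For (c), we need the analogue of \eqref{eq:fwd} given $V_1$. Put $\Sigma_v=v+D_1+\dots+D_v$. Suppose that $V_0=v$, $V_1=u$, $D_v=j$ and $0<J<\ln2$. Then $v\geq2$ and $u-1-j=\Sigma_{v-1}\geq v-1\geq u/4$. By \eqref{eq:fwd} and the exchangeability of the $D_l$,
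\begin{align*}
&\E\{\min(J,x)\mathbf 1(J<\ln2,\ V_1=u)\}\\
&\qquad\leq\sum_{j:\,u-1-j\geq u/4}\min(j,xu)\,\P(D=j)\sum_{v\geq2}f_\beta(v)\,\P(\Sigma_{v-1}=u-1-j).
\end{align*}
As $f_\beta(v)\leq f_\beta(v-1)$, the inner sum is at most $\P(V_1=u-1-j)=f_{a\beta}(u-1-j)\leq Cf_{a\beta}(u)$. Hence $h\leq C(\eps/x)\omega(xV)$ for both choices of $V$. Splitting the sum at $V=1/x$ gives $\E\omega(xV)^s\leq Cx^{a\beta}\leq Cx^\beta$, which proves (c).

For (d), let $\ell=1/x$ and $y=xv$. We have $\Delta(\ell)\leq\ell(\ell+V_0)^{-2}\min(V_1-V_0,\ell+V_0)$, and so
\[
\E\{\Delta(\ell)\mid V_0=v\}\leq\frac{y}{(1+y)^2}\,\E\min(D,\ell+v)\leq C\eps\ln(1/\eps)\,\frac{y}{(1+y)^{3/2}} .
\]
Summing against $f_\beta(v)$ completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}: upper bounds on the power}

We may assume that $\mu<\infty$. Then $nr\eps^2$ is $O\{(\ln n)/n\}$ in (i), $O(r/n)$ in (ii), and at most $n^{\rho\beta-1+o(1)}$ in (iii). By Lemma~\ref{lem:red}, it suffices in every case to bound $\PT$.

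\emph{Case (i).} Here $n\eps\to0$. Let $W$ be the log-frailty of the larger group, and let $\xi$ be as in Lemma~\ref{lem:stable}, so that $J=\xi+(\eps/a)W_0$. We modify $Q$ in two steps.

First, move the log-frailty of the smaller group by $\pm(\eps/a)W_0$, so that the jump becomes $\xi$. Shifting the log-rate of an exponential variable by $z$ costs at most $z^2/4$ in $H^2$, so this step costs at most $Cr\eps^2$. With $w=m/d$, the log-frailties are now $\overline W+(1-w)\xi$ on $A$ and $\overline W-w\xi$ on $B$. Here $\overline W=W+w\xi$ if $m\leq k$, and $\overline W=W-(1-w)\xi$ otherwise.

Second, replace $\overline W$ by a copy of $W$ that is independent of $\xi$. Both $W$ and $\overline W$ have the form $bW^\circ+b'\xi$, with $b\in\{a,1,1/a\}$ and $|b'|\leq2$. Applying Lemma~\ref{lem:stable}(c) given $\xi$, and then Lemma~\ref{lem:stable}(a), shows that the laws of $(\overline W,\xi)$ and $(W^\circ,\xi)$ are within $O(\eps)$ in $H^2$. So are the laws of $W$ and $W^\circ$. This step therefore costs $O(\eps)$.

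The resulting law is the $\widetilde Q$ of Lemma~\ref{lem:inv}, with $\widetilde P=P$ and $\varsigma=\sigma$, and we have $nH^2(Q,\widetilde Q)\to0$. Take $N=n$. Then $\eps=O(x/n)$ and $\ln(1/x)=O(\ln n)$. Consequently $x\geq\eps\ln^2\eps$ eventually, and $h\leq\E|\xi|/x=O\{(\ln n)/n\}$. Lemma~\ref{lem:inv} applies, and $np_x\to s\mu$ by Lemma~\ref{lem:stable}(b). Hence $\limsup\PT\leq G(s\mu)$, and we let $s\downarrow1$.

\emph{Case (ii).} Let $Q'$ be the law of $T$ given $V_1=V_0$. By the proof of Theorem~\ref{thm:free}, its frailty is a Frank frailty with parameter $\vt+O(\eps)$. These frailties form a regular exponential family, so $H(Q',P)=O(\eps)$. Since $\sqrt n\,\eps\to0$ and $np\to\mu$, the bound follows from \eqref{eq:mix}.

\emph{Case (iii).} Let $W$ be the log-frailty of the larger group. Take $w=0$ if $m\leq k$ and $w=1$ otherwise, so that $\varsigma^{-2}=r$ and $\widetilde P=P$. Let $\xi=J\mathbf 1(J<\ln2)$ and $N=n^{1-\rho\beta/2}$. With $x$ as in Lemma~\ref{lem:inv}, we have $nx^\beta=N^{1+o(1)}$ and $\eps/x=O\{1/(nx^\beta)\}$.

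In particular $n\eps\to0$, so $Q^n$ and $\widetilde Q^n$ are within $o(1)$ in total variation by Lemma~\ref{lem:joe}(a). Lemma~\ref{lem:joe}(c) gives $n\,\E h^s=O\{(nx^\beta)^{1-s}\}$, so Lemma~\ref{lem:inv} applies. By Lemma~\ref{lem:joe}(b),
\[
np_x\leq\{1+o(1)\}\,\mu_n\,s^{1-\beta}(r\sigma^2)^{(1-\beta)/2}.
\]
Now $r\sigma^2=1+r/\max(m,k)$ is at most $2$, and tends to $1$ if $r/d\to0$. Let $s\downarrow1$.

\emph{Case (iv).} The total variation distance between $P^n$ and $Q^n$ is at most $1-(1-\eps^\beta)^n$, which tends to $1-e^{-\mu}$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}: power of the rank test}

We first show that one visible jump suffices for rejection. A subscript $i$ or $l$ now refers to a row.

\begin{lemma}\label{lem:det}
Fix $\eta\in(0,1)$ and $K>1$. Let $\ell>0$, $N\leq n$ and $x\to0$ be sequences such that:
\begin{enumerate}
\item[(a)] $n\{1-\psi_\vt(t/\ell)\}/N\to M(t)$ for all $t>0$, where $M$ is continuous and strictly increasing;
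\item[(b)] $N\geq n^\eta$ and $x\geq(1+\eta)\sigma\sqrt{2\ln N}$ for large $n$;
\item[(c)] $n\,\E\Delta(\ell)=o(Nx)$.
\end{enumerate}
Call row $i$ visible if $J_i>x$ and $1/K\leq V_{0i}/\ell\leq K$. Then the probability that some row is visible and yet $\mathcal E_n<N^{\eta/2}$ tends to zero.
\end{lemma}

\begin{proof}
We work on the event that some row is visible. Let $i$ be the first such row, and put $y=V_{0i}/\ell$, $q=\lfloor\log_2N\rfloor$ and $b=2^{-q}N\in[1,2]$. Write $\E^V$ for expectation given all frailties. Fix $\delta>0$.

\emph{Choice of score.} For any $(y,b)\in[1/K,K]\times[1,2]$, the map $z\mapsto1-yM^{-1}(z/b)$ is continuous and decreasing. By truncation and interpolation, some nonincreasing $\gamma$ in our enumeration satisfies
\[
\E\big[\gamma\{bM(E/y)\}-(1-E)\big]^2<\delta^2,
\]
where $E$ is standard exponential. For fixed $\gamma$, the left side is continuous in $(y,b)$. By compactness we can choose $\gamma$, as a function of $(y,b)$, from a fixed finite set. Its supremum and Lipschitz constant are then bounded. Write $\gamma^*(R)=\gamma(2^{-q}R)$.

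The count $Z(t)=\#\{l:T_{ld}<t/\ell\}$ is binomial. By (a) and monotonicity, $Z(t)/N\to M(t)$ in probability, uniformly on compact subsets of $(0,\infty)$. We have $R_{id}=1+Z(E_{id}/y)$, and $E_{id}$ is standard exponential given the frailties. Hence $R_{id}=O_P(N)$ and $2^{-q}R_{id}-bM(E_{id}/y)=o_P(1)$. By bounded convergence,
\begin{equation}\label{eq:score}
\E^V\{\gamma^*(R_{id})-(1-E_{id})\}^2\leq\delta^2+o_P(1).
\end{equation}

\emph{Effect of the other rows.} Let $v=e^xV_{0i}$. For $j\in A$, define
\[
R_j'=1+\#\{l\neq i:E_{lj}/V_{1l}<E_{ij}/v\},\qquad R_j''=1+\#\{l\neq i:E_{lj}/V_{0l}<E_{ij}/v\}.
\]
Since $V_{1i}>v$, we have $R_{ij}\leq R_j'$. For each $l$ the two events above are nested, and their conditional probabilities differ by $\Delta_l(v)$. Also $\Delta_l(v)\leq\max(v/\ell,\ell/v)\Delta_l(\ell)\leq2K\Delta_l(\ell)$. By (c),
\begin{equation}\label{eq:others}
\E^V|\gamma^*(R_j')-\gamma^*(R_j'')|=O(1/N)\sum_{l=1}^n\Delta_l(\ell)=o_P(x).
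\end{equation}

\emph{Effect of the visible row.} Given the frailties, $R_j''$ has the law of $R_{id}$, except that $E_{id}$ has rate $e^x$ instead of $1$. The density $e^x\exp(-e^xz)$ equals $e^{-z}\{1+x(1-z)\}$ up to $O(x^2)$ in $L^1$. Thus
\[
\E^V\gamma^*(R_j'')-\E^V\gamma^*(R_{id})=x\,\E^V\{\gamma^*(R_{id})(1-E_{id})\}+O(x^2)\geq x\{1-\delta-o_P(1)\},
\]
by \eqref{eq:score}, the Cauchy--Schwarz inequality and $\E(1-E)^2=1$. By \eqref{eq:score}, \eqref{eq:others} and the same density approximation, the conditional second moments of $\gamma^*(R_{id})$ and $\gamma^*(R_j')$ are at most $(1+\delta)^2+o_P(1)$.

\emph{Conclusion.} Given the frailties, the columns are independent. By (b), $\sigma=o(x)$ and $r\to\infty$. Chebyshev's inequality and \eqref{eq:others} therefore give
\[
\frac1m\sum_{j\in A}\gamma^*(R_j')-\frac1{k'}\sum_{j\in B'}\gamma^*(R_{ij})\geq x\{1-\delta-o_P(1)\},
\]
and the two corresponding averages of squares are at most $(1+\delta)^2+o_P(1)$.

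Take $\nu=\lceil\sqrt{2\ln N}\rceil$ and $g=\nu\gamma^*/\sigma$, which belongs to $\mathcal G_n$ for large $n$. Then $\sup|g|/r=O(\nu\sigma)=O(x)\to0$. As $g$ is nonincreasing, replacing $R_{ij}$ by $R_j'$ for $j\in A$ can only lower $\Lambda_i(g)$. Using $\ln(1+z)=z-\{1/2+o(1)\}z^2$ and (b), we obtain
\[
\ln\Lambda_i(g)\geq\{2(1+\eta)(1-\delta)-(1+\delta)^2-o_P(1)\}\ln N .
\]
For small $\delta$, this exceeds $(1+\eta)\ln N$ outside an event of vanishing probability. The lemma follows because $R_{id}=O_P(N)$ and $|\mathcal G_n|(1+\ln n)=N^{o(1)}$.
\end{proof}

We always have $\varphi_n\geq\alpha(1-1/b_n)$, and $\varphi_n=1$ when $\mathcal E_n\geq b_n/\alpha$. It thus suffices to show that
\begin{equation}\label{eq:goal}
\liminf\P(\mathcal E_n\geq b_n/\alpha)\geq1-e^{-\mu}.
\end{equation}
We may assume that $\mu>0$, so that $\ln(1/\eps)=O(\ln n)$. If Lemma~\ref{lem:det} applies and the expected number of visible rows has lower limit at least $\mu'$, then the left side of \eqref{eq:goal} is at least $1-e^{-\mu'}$. In cases (i)--(iii) we show that $\mu'$ approaches $\mu$ as $K\to\infty$ and $\eta\to0$.

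\emph{Cases (i) and (ii).} Take $\ell=1$, $N=n$, $M=1-\psi_\vt$ and
\[
x=\max\{(1+\eta)\sigma\sqrt{2\ln n},\ \eps\ln^2\eps\}.
\]
We have $\Delta(1)\leq|J|$. In case (i), $\E|J|=O\{\eps\ln(1/\eps)\}$ by Lemma~\ref{lem:stable}. In case (ii), $\E|J|\leq\E D=O(\eps)$ by \eqref{eq:D}, since $f_a(j)\leq\eps$ for $j\geq2$. So Lemma~\ref{lem:det} applies.

In case (i), for large $n$ a row is visible whenever $|W^\circ|\leq\ln K-1$ and $(1+\eta)x<\xi\leq1$. These events are independent, and
\[
n\eps/x=\min\{\mu_n/(1+\eta),\ n/\ln^2\eps\}\to\mu/(1+\eta).
\]
The claim follows from Lemma~\ref{lem:stable}(b) and the tightness of $W^\circ$. In case (ii), for large $n$ a row is visible whenever $V_1>V_0$ and $V_0\leq K$. This has probability at least $p-C\eps\,\E\{V_0\mathbf 1(V_0>K)\}$, and the claim follows from $p\sim c_{\rm F}\eps$.

\emph{Case (iii).} For $\eta<1-\rho\beta/2$, take
\[
x_0=(1+2\eta)\sigma\sqrt{(2-\rho\beta)\ln n},\qquad x=\max(x_0,\eps\ln^2\eps),\qquad\ell=1/x,\qquad N=nx^\beta .
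\]
Condition (a) holds with $M(t)=t^\beta$. Condition (b) holds when $x=x_0$, since $nx_0^\beta=n^{1-\rho\beta/2+o(1)}$. It then holds for larger $x$, because $x^2/\ln(nx^\beta)$ is increasing there. Condition (c) follows from Lemma~\ref{lem:joe}(d).

By Lemma~\ref{lem:joe}(b), the expected number of visible rows is asymptotically $c_{\rm J}n\eps x^{\beta-1}$, up to a factor that tends to one with $K$. This quantity equals $(1+2\eta)^{\beta-1}\mu_n$ when $x=x_0$. Otherwise it equals $c_{\rm J}N/\ln^2\eps$, which tends to infinity.

\emph{Case (iv).} Choose $\eta\in(0,1/4)$ with $\vt(1+4\eta)<\rho/2$. By passing to subsequences, we may assume that $\mu_n\geq n^\eta$ for all $n$, or that $\mu_n<n^\eta$ for all $n$.

In the first situation, take $x=\eps\ln^2\eps$, $\ell=1/x$ and $N=nx^\beta$. For large $n$ we have $N\geq n^\eta$ and $x\geq n^{-\vt}$, while $\sigma=n^{-\rho/2+o(1)}$. So Lemma~\ref{lem:det} applies as in case (iii), and the expected number of visible rows tends to infinity.

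In the second situation, $\eps<n^{-\vt(1-\eta)}$. Let $v=n^{\vt(1-2\eta)}$. The expected number of rows with $V_0\in[v,2v]$ is of order $n^{2\eta}$, and each such row jumps with probability at most $2v\eps\to0$. With probability tending to one, there is thus a first row $i$ with $V_{1i}=V_{0i}\geq v$.

Let $S_0=\sum_lV_{0l}$, which is $O_P(n^\vt)$ because $V_0$ has tail index $\beta<1$. Let $S_1=\sum_lV_{1l}$. Given the frailties, $R_{ij}=1$ has probability $V_{0i}/S_0$ for $j\in B$ and $V_{0i}/S_1$ for $j\in A$. If some row jumps, then $S_1\geq S_0+1$. Outside an event of vanishing probability, the two probabilities then differ by at least
\[
\frac{v}{S_0(S_0+1)}\geq n^{-\vt(1+3\eta)}\geq n^{\vt\eta}\sigma .
\]
Take $q=0$, $\nu=1$, and a $\gamma$ with $\gamma(1)=0$ and $\gamma=1$ on $[2,\infty)$. Chebyshev's inequality and the expansion of the logarithm give $\ln\Lambda_i(g)\geq n^{\vt\eta}-O_P(1)$, while $R_{id}\leq n$. Some row jumps with probability $1-(1-\eps^\beta)^n\to1-e^{-\mu}$, which proves \eqref{eq:goal}.

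Thus $\liminf\E\varphi_n\geq G(\mu)$ in all cases, and $\E\varphi_n\leq\PR$ by Proposition~\ref{prop:level}. In case (iv), the last claim of Theorem~\ref{thm:free} also gives $\limsup\E\varphi_n\leq G(\mu)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:known}}

In each group, form $\lfloor r/2\rfloor$ disjoint pairs of columns. This gives $N=n\lfloor r/2\rfloor$ pairs $(U,U')$ per group. For each pair, let
\[
X(\theta)=\frac{|\phi_\theta(U)-\phi_\theta(U')|}{\phi_\theta(U)+\phi_\theta(U')},
\]
and let $\overline X_A(\theta)$ and $\overline X_B(\theta)$ be the group averages. At the parameter of the group, the frailty cancels, and the $X(\theta)$ are independent and uniform on $(0,1)$. Reject $H_\circ$ if no $\theta$ brings both averages within $(6\alpha N)^{-1/2}$ of $1/2$. By Chebyshev's inequality, this test has level $\alpha$.

For $\theta<\theta'$, the map $\phi_\theta\circ\psi_{\theta'}$ is increasing, concave and zero at the origin, so it moves ratios towards one. Hence $X(\theta)$ is nondecreasing. Let $\bar\vt=(\vt_0+\vt_1)/2$, and consider the nonnegative quotients $\{X(\bar\vt)-X(\vt_0)\}/\eps$ in $B$ and $\{X(\vt_1)-X(\bar\vt)\}/\eps$ in $A$. Both converge in law to $\vt X'(\vt)/2$. This limit is not almost surely zero, because the pair has a positive density and, by the formulas in Lemma~\ref{lem:red}, $\partial_\theta\ln\phi_\theta(u)$ is not constant in $u$.

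Truncate the quotients at one and average over the $n$ independent rows. With probability tending to one, both averages exceed some $c>0$, and then
\[
\inf_{\theta\geq\bar\vt}\overline X_B(\theta)\geq\tfrac12+c\eps-O_P(N^{-1/2}),\qquad
\sup_{\theta\leq\bar\vt}\overline X_A(\theta)\leq\tfrac12-c\eps+O_P(N^{-1/2}).
\]
Since $\eps\sqrt N\to\infty$, the test rejects with probability tending to one. \qed

\subsubsection*{Proof of Theorem~\ref{thm:small}}

From the definition of the Sibuya masses, $a\eps/j^2\leq f_a(j)\leq\eps$ for $j\geq2$. By \eqref{eq:D}, it follows that
\[
\P(D\geq1)\leq C\eps,\qquad\E\{(1+D)^m\mathbf 1(D\geq1)\}\leq\eps(Cm)^m,\qquad\P(1+D=m)\geq\eps c^m .
\]

\emph{Upper bound on the power.} Add $V_0$ to the observation $T$. Given $V_0=v$, the likelihood ratio of $Q$ to $P$ at $t$ is
\[
L=\E\Big[(V_1/v)^m\exp\Big\{-(V_1-v)\sum_{j\in A}t_j\Big\}\Bigm|V_0=v\Big].
\]
On $V_1>v$, we have $1\leq(V_1/v)^m\leq\sum_{l\leq v}(1+D_l)^m\mathbf 1(D_l\geq1)$. Therefore $|L-1|\leq v\eps(Cm)^m$. Under $P$, the conditional mean of $|L-1|$ is at most $2\P(V_1>v\mid V_0=v)\leq Cv\eps$. Since $\E V_0^2<\infty$,
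\[
H^2(P,Q)\leq\int(L-1)^2\,dP\leq\eps^2(Cm)^m .
\]
With Lemma~\ref{lem:red}, this proves \eqref{eq:small}.

For finite $\kappa$ we have $(Cm)^m=n^{\kappa+o(1)}$, so $\Pi_n\to\alpha$ if $b>(1+\kappa)/2$. If $b>1$, the same conclusion follows from $\Pi_n\leq\alpha+np+C\eps\sqrt{nm}$.

\emph{A consistent test.} For $\kappa=0$, use Proposition~\ref{prop:known}. Otherwise $m\to\infty$. Discard columns so that $k=m$. Let $\Omega$ be the event that $U_j>1-1/m$ for all $j\in A$ and $U_j<1/2$ for all $j\in B$. Let $\Omega'$ be the same event with the groups exchanged, and let $Z$ and $Z'$ count the rows in these two disjoint events.

Under $H_\circ$ and given $Z+Z'$, the difference $Z-Z'$ is a sum of independent symmetric signs. Rejecting when $Z-Z'>\sqrt{(Z+Z')/\alpha}$ therefore has level $\alpha$. By Chebyshev's and Markov's inequalities, this test is consistent if
\begin{equation}\label{eq:sign}
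n(q-q')^2/(q+q')\to\infty,\qquad\text{where } q=\P(\Omega)>q'=\P(\Omega').
\end{equation}

Define
\[
F(v,\theta,v',\theta')=[1-\exp\{-v\phi_\theta(1-1/m)\}]^m\exp\{-mv'\phi_{\theta'}(1/2)\},
\]
so that $q=\E F(V_1,\vt_1,V_0,\vt_0)$ and $q'=\E F(V_0,\vt_0,V_1,\vt_1)$. For parameters in $[\vt,2\vt]$, we have $\phi_\theta(1-1/m)\asymp1/m$, and $\partial_\theta\ln\phi_\theta$ is bounded. For $1\leq v\leq v'$, the function $F$ and its derivatives in $\theta$ and $\theta'$ are thus bounded by
\[
Cmv'(Cv/m)^me^{-cmv'}\leq(C/m)^m .
\]
Hence $q'\leq(C/m)^m$.

To bound $q-q'$ from below, we split according to the jump. On $V_1=V_0$, the integrands of $q$ and $q'$ differ by at most $\eps(C/m)^m$. The event $V_1>V_0$ contributes at most $\eps(C/m)^m$ to $q'$. It contributes at least $\eps c^m$ to $q$, through $V_0=1$ and $V_1=m$. For large $m$, we conclude that $q-q'\geq\eps c^m$.

Since $q+q'=(q-q')+2q'$, condition \eqref{eq:sign} holds if $n\eps c^m\to\infty$ and $n\eps^2(cm)^m\to\infty$. As $m=o(\ln n)$, these hold when $b<1$ and $b<(1+\kappa)/2$, respectively. \qed

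\end{document}
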